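# The Temporal Sink at Finite Width in Spatiotemporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity bounds for convolutional spatiotemporal graph neural networks predict a *temporal sink*: with depth, old observations become more influential than recent ones. The prediction compares upper bounds that ignore cancellation, and the usual mean-square analysis of random weights suggests only the square root of the predicted effect. We determine the actual size of the sink at Gaussian initialization. In a linear causal convolutional network of depth $n$ and width $d$, the sensitivity to lag $i$, relative to lag zero, has order $(\sqrt n+n/\sqrt d)^i$, uniformly in $n$ and $d$. The mean-square prediction therefore fails when depth exceeds width, and the exponent of the worst-case bound becomes the typical one. When $n/d\to\infty$, we identify the limit law and its scale in closed form. At fixed width, the exponent persists for smooth activations at every input. Finally, time-and-space models have a strictly stronger sink than time-then-space models, although their sensitivity bounds and second moments coincide.

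## 1 Introduction

Spatiotemporal graph neural networks combine message passing on a graph with a sequence model, often a temporal convolutional network (TCN). Like static graph networks, they suffer from over-squashing, which is commonly measured by input–output Jacobians [2, 3]. Marisca et al. [1] bounded these Jacobians by counting paths in space and time. In a TCN with $n$ layers, there are order $n^i$ paths from time $t-i$ to time $t$, and only one from $t$ to itself. They concluded that deep causal convolutions favor the distant past. Their bound is also the same for *time-then-space* (TTS) models, which apply all temporal layers first, and *time-and-space* (T&S) models, which interleave temporal and spatial layers.

A ratio of upper bounds does not control the ratio of the quantities being bounded. We therefore ask: **how strong is the sink in a network drawn at random, and does it depend on the order of the layers?**

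The standard calculation adds variances over paths [4]. It suggests a sink of size $n^{i/2}$, for every width and every ordering. We show that both conclusions fail for typical deep networks. Our contributions are as follows.

1. We find the limit law of the temporal sensitivity profile whenever depth divided by width diverges. The architecture enters through one number, an *effective depth*. (Section 3)
2. We determine the order of the sink in linear TCNs at all depths and widths, and extend the fixed-width exponent to nonlinear TCNs. We also prove that the row normalization of [1] keeps the sink bounded in the linear model. (Section 4)
3. We prove that interleaving spatial layers strictly strengthens the sink. With equal spatial and temporal budgets, the factor at lag $i$ tends to $2^{i/2}$ as the width grows. (Section 5)

## 2 Background

**Problem setting.** Fix a window length $T\ge2$ and a kernel size $P\ge2$. A TCN of width $d\ge2$, with zero padding outside the window, has layers

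$$h_t^{(l)}=\sigma\Big(\gamma\sum_{p=0}^{P-1}W_p^{(l)}h_{t-p}^{(l-1)}\Big).\tag{1}$$

All weight matrices are $d\times d$, with independent $\mathcal N(0,1/d)$ entries. We study

$$J_i=\partial h_t^{(n)}/\partial h_{t-i}^{(0)},\qquad 0\le i<T.$$

Except in Theorem 4.2, networks are linear and $\gamma=1$. Up to a common scalar, this also gives the Jacobians at zero input for any activation with $\sigma(0)=0$ and $\sigma'(0)\ne0$.

The norm $\|\cdot\|$ is the Frobenius norm. We write $X\asymp_{\mathbb P}Y$ if $X/Y$ and $Y/X$ are bounded in probability, and $\Rightarrow$ for convergence in law.

**Path counting.** Let $\mathbf R$ be the temporal topology matrix, with $\mathbf R_{ij}=1$ for $0\le i-j<P$ and zeros elsewhere. The bound of [1] on the spectral norm of $J_i$ is a lag-independent multiple of $(\mathbf R^n)_{i0}\sim n^i/i!$. With random weights, distinct paths are orthogonal in $L^2$. As in [4], this gives

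$$\mathbb E\|J_i\|^2=d\,(\mathbf R^n)_{i0}.\tag{2}$$

## 3 Information propagation at finite width

### 3.1 Schedules and effective depth

A *schedule* is a word $\omega\in\{0,1\}^n$. The letter $1$ denotes a temporal layer, and $0$ denotes a layer that only mixes channels. Layers of the second kind will describe message passing on one eigenspace of the graph. The transfer function of layer $l$ is

$$M_l(z)=W_0^{(l)}+\omega_l\sum_{p=1}^{P-1}W_p^{(l)}z^p,$$

and $J_i$ is the coefficient of $z^i$ in $M_n(z)\cdots M_1(z)$.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\chi_{d-1}/\chi_d$, a ratio of independent chi variables. They have mean exactly one. Define

$$Y(\omega)=\sum_{l=1}^n\omega_l(\xi_l\cdots\xi_n)^2,\qquad \rho(\omega)=\mathbb E\sqrt{Y(\omega)}.$$

**Proposition 3.1.** *For integers $a\ge1$ and $b\ge0$, the limit*

$$\kappa_d(a,b)=\lim_{L\to\infty}\frac{\rho\big((1^a0^b)^L\big)}{aL}$$

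*exists. Writing $\kappa_d=\kappa_d(1,0)$, we have $\kappa_d\le\kappa_d(a,b)\le(1+b/a)\kappa_d$ and*

$$\kappa_d=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\Big[\psi\big(\tfrac d2\big)-\psi\big(\tfrac{d-1}2\big)\Big]\sim\frac1{\sqrt{2\pi d}},\tag{3}$$

*where $\psi$ is the digamma function.*

The proof is in Appendix A.2. For example, $\kappa_2=(2\log2)/\pi$ and $\kappa_3=1-\log2$.

### 3.2 The limiting sensitivity profile

Let $\mathcal P$ be a Poisson process on $\mathbb R\setminus\{0\}$ with intensity $dx/(\pi x^2)$. Define

$$\sum_{i\ge0}\varphi_i\zeta^i=\lim_{\eta\downarrow0}\prod_{x\in\mathcal P,\ |x|>\eta}(1+x\zeta).\tag{4}$$

The coefficients converge because the symmetrically truncated sum of the points converges and the higher power sums converge absolutely. Here $\varphi_0=1$, and $\varphi_1$ is standard Cauchy.

**Theorem 3.2.** *Fix $a\ge1$ and $b\ge0$, and use the schedule $(1^a0^b)^L$. Let $L$ and $d$ vary in any way such that $L/d\to\infty$, and set $K=\kappa_d(a,b)\,aL$. There are scalar functions $\hat\varphi_i$ of the weights such that $(\hat\varphi_i)_{i<T}\Rightarrow(\varphi_i)_{i<T}$ and*

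$$\frac{\|G(K^{-i}J_i-\hat\varphi_iJ_0)\|}{\|GJ_0\|}\longrightarrow0\quad\text{in probability},$$

*for every $i<T$ and every sequence of deterministic nonzero matrices $G$ with $d$ columns. Each $\varphi_i$ is almost surely nonzero.*

The proof is in Appendices A.3 and A.4. Taking $G=I$ gives $K^{-i}\|J_i\|/\|J_0\|\Rightarrow|\varphi_i|$. At fixed width, the same limit holds in the spectral norm used in [1].

For one channel and $P=2$, the normalized transfer function is $\prod_l(1+C_lz)$ with independent Cauchy variables $C_l$. After rescaling by the depth, its limit is also (4). Thus **a deep network has the asymptotic temporal profile of a single-channel network of depth $K$**.

The scale has a simple heuristic explanation. Over many multiples of $d$ layers, the lag-zero product becomes nearly rank one, so its signal can almost cancel. There are about $n/d$ independent opportunities for this, and the strongest cancellation has relative size $d/n$. About $d$ lag-one paths bypass that cancellation. Adding them with random signs gives a ratio of order $\sqrt d\cdot n/d$.

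## 4 The temporal sink in TCNs

**Theorem 4.1.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,T,P)$ such that, for all $d\ge2$, $n\ge T$ and $i<T$, a linear TCN satisfies*

$$\frac1C\Big(\sqrt n+\frac n{\sqrt d}\Big)^i\le\frac{\|J_i\|}{\|J_0\|}\le C\Big(\underbrace{\sqrt n}_{\text{mean square}}+\underbrace{n/\sqrt d}_{\text{finite width}}\Big)^i$$

*with probability at least $1-\varepsilon$.*

The proof is in Appendix A.5. Although (2) is exact at every width, it predicts the typical ratio only when $n=O(d)$. **At any fixed width, random signs do not reduce the exponent of the sink.** This conclusion survives nonlinear activations.

**Theorem 4.2.** *Fix $d\ge2$ and any input sequence. Suppose that $\sigma$ has a Lipschitz derivative, that $\sigma'(0)\ne0$, that $\sigma'\ne0$ almost everywhere, and that $|\sigma(x)|\le|x|/\gamma$. Then, as $n\to\infty$, the Jacobians of (1) satisfy*

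$$\|J_i\|/\|J_j\|\asymp_{\mathbb P}n^{i-j},\qquad 0\le i,j<T.$$

The proof is in Appendix A.6. The assumptions hold for tanh, GELU, SiLU and ELU under Gaussian LeCun or He initialization, where $\gamma^2=1/P$ or $2/P$. The rate is exactly the one that Proposition 4.2 of [1] gives for the ratio of upper bounds.

**Temporal graph rewiring.** The row normalization of [1] divides the input of each layer at lag $k$ by $\min(k+1,P)$. It removes both sources of growth in Theorem 4.1.

**Proposition 4.3.** *In a row-normalized linear TCN, $\mathbb E(\|J_i\|/\|J_0\|)^{3/5}\le C(T,P)$ for all $n$, $d\ge2$ and $i<T$.*

The proof is in Appendix A.5.

## 5 The temporal sink in MPTCNs

A message-passing TCN (MPTCN) also has spatial layers

$$h^v\longmapsto\Theta_{\mathsf U}h^v+\Theta_{\mathsf M}\sum_u\widetilde A_{uv}h^u,$$

each with fresh Gaussian weights. We assume that the fixed graph shift operator $\widetilde A$ is nonnegative, primitive and diagonalizable over $\mathbb R$. This covers the adjacency matrix of any connected, non-bipartite undirected graph, as well as its symmetric and random-walk normalizations.

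Fix $L_{\mathsf T},L_{\mathsf S}\ge1$. The T&S model repeats $L$ times a block of $L_{\mathsf T}$ temporal layers followed by $L_{\mathsf S}$ spatial layers. The TTS model applies $B_{\mathsf T}=LL_{\mathsf T}$ temporal layers and then $B_{\mathsf S}=LL_{\mathsf S}$ spatial layers. Write $\nabla_i^uh_t^v$ for the Jacobian from $(u,t-i)$ to $(v,t)$. The two models have the same bound in [1]. By orthogonality of paths, they also have the same second moments:

$$\mathbb E\|\nabla_i^uh_t^v\|^2=d\,(\mathbf R^{B_{\mathsf T}})_{i0}\sum_k\binom{B_{\mathsf S}}k(\widetilde A^k)_{uv}^2.$$

**Theorem 5.1.** *Suppose that $L/d\to\infty$. For any nodes $u,v$, jointly in $i<T$,*

$$\frac1{(\kappa B_{\mathsf T})^i}\frac{\|\nabla_i^uh_t^v\|}{\|\nabla_0^uh_t^v\|}\Rightarrow|\varphi_i|,\qquad
\kappa=\begin{cases}\kappa_d&\text{for time-then-space},\\ \kappa_d(L_{\mathsf T},L_{\mathsf S})&\text{for time-and-space}.\end{cases}$$

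*Moreover, $\kappa_d(L_{\mathsf T},L_{\mathsf S})>\kappa_d$ for every $d\ge2$, and*

$$\kappa_d(L_{\mathsf T},L_{\mathsf S})/\kappa_d=\sqrt{1+L_{\mathsf S}/L_{\mathsf T}}+O(d^{-1/2}).$$

The proof is in Appendix A.7. The orderings share an exponent, in agreement with [1], but **the cheaper TTS ordering has a strictly weaker sink**. When $1\ll d\ll L$, interleaving multiplies the scale at lag $i$ by asymptotically $(1+L_{\mathsf S}/L_{\mathsf T})^{i/2}$. This factor does not depend on the graph. It comes from the extra channel mixing between temporal layers.

## 6 Related work

The closest work is [1], which introduced the temporal sink for these models, the common bound for both orderings, and row normalization. Gao and Ribeiro [5] compare the expressivity of the orderings. Related positional biases have been studied for attention [6, 7]. For random convolutions, Luo et al. [4] analyze gradient variances and Xiao et al. [8] develop an infinite-width theory.

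Hanin and Nica [9] show that the depth-to-width ratio governs log-normal fluctuations of a single Jacobian. Seleznova [10] finds the finite-width transition for expected signal energies in linear recurrences, and Matveev et al. [11] study joint depth–width scaling in CNNs numerically. Our results concern ratios of dependent Jacobians, whose transition is invisible in expected energies. We know of no earlier determination of these ratios at finite width.

The proofs borrow several ideas. Chi representations of Gaussian products are classical [12]. The variable $Y(\omega)$ follows a Kesten recursion [13], whose explicit fixed point is an instance of an identity of Chamayou and Letac [14]. Stable limits for sums along such recursions appear in [15]. Our factorization is a version, for Taylor coefficients and uniform in dimension, of the avalanche principle of Goldstein and Schlag [16]. The reduction to independent blocks with one dominant term each follows Minami's strategy for Poisson statistics [17]. Cauchy laws also arise in related spectral problems [18].

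## 7 Conclusions

At Gaussian initialization, the temporal sink changes exponent when depth passes width. Well beyond this transition, the sensitivity profile has a single limit law up to an effective depth. The effective depth separates architectures that path counts and second moments cannot distinguish.

**Limitations and future work.** Our results concern initialization and a fixed window, and we report no experiments. The new regime requires depth larger than width, which is beyond the settings tested in [1]. The limit laws, the width-uniform estimates and the comparison of orderings are proved for linear networks. The nonlinear theorem gives the exponent for TCNs at fixed width. ReLU, biases, residual connections and trained weights are not covered.

## Appendix A: Proofs

Unless stated otherwise, the constants $c,C>0$ depend only on $T,P,a,b$. Set

$$\alpha=3/5,\qquad\beta=6/7,\qquad N=n/d.$$

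For an interval $I$ of layers, $M_I(z)$ is their ordered product. If $I$ is nonempty, its law is invariant under multiplication on either side by a fixed orthogonal matrix. If $A$ is a product of $r\ge1$ matrices $W_0^{(l)}$, repeated Gram–Schmidt orthogonalization gives

$$|A_{11}|\overset{\rm law}=d^{-r/2}\chi_1\prod_{k<r}\chi_d^{(k)},\qquad
|A_{11}A_{22}-A_{12}A_{21}|\overset{\rm law}=d^{-r}\chi_1\chi_2\prod_{k<r}\chi_d^{(k)}\chi_{d-1}^{(k)}.\tag{5}$$

The products run over $1\le k<r$, and the factors within each expression are independent. We also use $\mathbb E\chi_k^s=2^{s/2}\Gamma(\frac{k+s}2)/\Gamma(\frac k2)$ and $\psi'(x)\ge1/x$.

### A.1 Moment estimates

**Lemma A.1.** *Take any schedule, an interval $I$ of length $r\ge1$, and nonzero deterministic matrices $U,V$. Write $UM_I(z)V=\sum_jF_jz^j$ and $v=\|U\|\|V\|/\sqrt d$. For $j<T$:*

*(a) $\mathbb E\|F_j\|^2\le r^jv^2$ and $\mathbb E\|F_0\|^{-\beta}\le C^{\lceil r/d\rceil}v^{-\beta}$.*

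*(b) $\mathbb E(\|F_j\|/\|F_0\|)^\alpha\le Cd^{j\alpha/2}\lceil r/d\rceil^j$.*

*(c) Each single path $F'=UW_{p_r}\cdots W_{p_1}V$ in $F_j$ satisfies $\mathbb E(\|F'\|/\|F_0\|)^\alpha\le C$.*

*Proof.* The coefficient $F_j$ is a sum of at most $r^j$ orthogonal paths, each with mean square $v^2$. Let $A=M_I(0)$. By invariance and the singular value decompositions of $U$ and $V$, the variable $\|F_0\|^2/v^2$ has the law of a convex combination of the variables $dA_{kl}^2$. Jensen's inequality and (5) give

$$v^\beta\,\mathbb E\|F_0\|^{-\beta}\le\mathbb E|\sqrt dA_{11}|^{-\beta}\le C(1+C/d)^{r-1}.$$

This proves (a).

Now take $m\in\{1,d\}$ and cut $I$ into $\lceil r/m\rceil$ blocks of length at most $m$. Then $F_j$ is a sum of at most $\lceil r/m\rceil^j$ terms $F'$. Each is obtained from $F_0$ by replacing the constant coefficients of $k\le j$ blocks by higher coefficients of total degree $j$.

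Condition on the other blocks. Then $F_0=U_kA_kU_{k-1}\cdots A_1U_0$, where the $U_l$ are fixed and nonzero. Put $v'=d^{-k/2}\prod_l\|U_l\|$. Applying (a) one block at a time gives

$$\mathbb E\|F'\|^2\le m^j(v')^2,\qquad\mathbb E\|F_0\|^{-\beta}\le C(v')^{-\beta}.$$

Since $\alpha/2+\alpha/\beta=1$, Hölder's inequality yields $\mathbb E(\|F'\|/\|F_0\|)^\alpha\le Cm^{j\alpha/2}$. The case $m=1$ is (c). The case $m=d$, with subadditivity of $x^\alpha$, gives (b). ∎

### A.2 The effective depth

For a concatenation of words,

$$Y(\omega\omega')=w^2Y(\omega)+Y(\omega'),\tag{6}$$

where $w$ is the product of the variables $\xi_l$ belonging to $\omega'$. It has mean one and is independent of $Y(\omega)$.

**Lemma A.2.** *A word of length $n$ has $\rho(\omega)\le3\sqrt d\,\lceil n/d\rceil$. For any two words,*

$$0\le\rho(\omega)+\rho(\omega')-\rho(\omega\omega')\le C\sqrt d.$$

*Proof.* Subadditivity follows from (6). For $d\ge3$ we have $\mathbb E\xi^2=(d-1)/(d-2)$, so $\mathbb EY(1^d)\le8d$. For $d=2$, $\rho(11)\le2$. The first claim follows.

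Call the two terms in (6) $Y'$ and $Y''$. The difference in the second claim is

$$\mathbb E\big[\sqrt{Y'}+\sqrt{Y''}-\sqrt{Y'+Y''}\big]\le\mathbb E(Y'Y'')^{1/4}.$$

Cut both words into blocks of length $d$, numbered outward from the junction starting at zero. The outermost blocks may be shorter. Write $Y'=\sum_jY'_j$ and $Y''=\sum_kY''_k$ accordingly.

The squares of the $(j+k)d$ variables $\xi_l$ between blocks $j$ and $k$ factor out of $Y'_j$. They are independent of the remaining factor and of $Y''_k$, whose square roots have means at most $3\sqrt d$. By Cauchy–Schwarz,

$$\mathbb E(Y'_jY''_k)^{1/4}\le3\sqrt d\,(\mathbb E\xi^{1/2})^{(j+k)d}.$$

The function $s\mapsto\log\mathbb E\xi^s$ vanishes at $0$ and $1$, and its second derivative is at least $1/d$ between them. Hence $\mathbb E\xi^{1/2}\le e^{-1/(8d)}$. Summing over $j,k$ finishes the proof. ∎

**Proof of Proposition 3.1 (existence and value of the scale).** Fekete's lemma, applied to both inequalities of Lemma A.2, gives the limit and the estimate

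$$0\le\rho\big((1^a0^b)^L\big)-\kappa_d(a,b)\,aL\le C\sqrt d.\tag{7}$$

Changing a zero to a one increases $\rho$, which gives the upper bound on $\kappa_d(a,b)$. Inserting a zero multiplies some coordinates of a Euclidean vector by an independent variable of mean one. By Jensen's inequality this cannot decrease $\rho$, which gives the lower bound.

Since $\mathbb E\log\xi<0$, the variables $Y(1^n)$ converge in law to $Y_\infty=\sum_{k\ge1}(\xi_1\cdots\xi_k)^2<\infty$. This is the unique solution in law of $Y=\xi^2(1+Y)$, with $\xi$ independent of $Y$ on the right.

Let $B\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. For independent factors, $B\chi_d^2$ has the law of $\chi_1^2$. Thus $\xi^2/B$ and $(1-B)/B$ both have the law of $\chi_{d-1}^2/\chi_1^2$, and $Y_\infty\overset{\rm law}=(1-B)/B$. The increments of $\rho(1^n)$ therefore converge to

$$\mathbb E\big[\sqrt{1+Y_\infty}-\sqrt{Y_\infty}\big]
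=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\int_0^1\frac{y^{(d-3)/2}-y^{(d-2)/2}}{1-y}\,dy.$$

The integral equals $\psi(\frac d2)-\psi(\frac{d-1}2)$. Stirling's formula gives the asymptotic in (3). ∎

In the setting of Theorem 3.2, it follows that $c\sqrt d\,N\le K\le C\sqrt d\,N$.

### A.3 The Cauchy law at lag one

**Lemma A.3.** *For any schedule and nonzero vectors $x,y$, the ratio $X=x^\top J_1y/x^\top J_0y$ is symmetric, and*

$$1-\mathbb Ee^{\mathrm i\tau X}\le|\tau|\rho(\omega)\qquad(\tau\in\mathbb R).$$

*In the setting of Theorem 3.2, $X/K$ converges in law to a standard Cauchy variable.*

*Proof.* Negating every $W_1^{(l)}$ proves symmetry. By invariance, we may take $x$ to be an independent standard Gaussian vector. Write $M_{(0,l]}(z)y=p_l+zq_l+\cdots$, and set

$$\mu_l=\frac{\langle p_l,q_l\rangle}{\|p_l\|^2},\qquad Y_l=\frac{\|q_l-\mu_lp_l\|^2}{\|p_l\|^2}.$$

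Let $\mathcal F_l$ be generated by the first $l$ layers. Given $\mathcal F_{l-1}$, the vectors $q_l-\mu_{l-1}p_l$ and $p_l$ are independent isotropic Gaussians with variance ratio $Y_{l-1}+\omega_l$. Hence

$$Y_l=\xi_l^2(Y_{l-1}+\omega_l),\qquad Y_0=0,$$

with independent $\xi_l$ as in Section 3.1. Define the predictable variables

$$\delta_l=\sqrt{Y_{l-1}+\omega_l}-\sqrt{Y_{l-1}},\qquad\Delta_l=\sum_{k\le l}\delta_k.$$

Since $\mathbb E\xi=1$, telescoping gives $\mathbb E\Delta_n=\rho(\omega)$.

A ratio of independent centered Gaussians is Cauchy. Therefore

$$Z_l:=\mathbb E\big[e^{\mathrm i\tau x^\top q_l/x^\top p_l}\mid\mathcal F_l\big]=e^{\mathrm i\tau\mu_l-|\tau|\sqrt{Y_l}}.$$

Conditioning instead on $x$ and $\mathcal F_{l-1}$ shows that

$$\mathbb E[Z_l\mid\mathcal F_{l-1}]=Z_{l-1}e^{-|\tau|\delta_l}.\tag{8}$$

Thus $|\mathbb EZ_l-\mathbb EZ_{l-1}|\le|\tau|\mathbb E\delta_l$, and summation proves the inequality.

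We next show that $\Delta_n/K\to1$ in probability. Fix $k$ and split the schedule into $k$ pieces, each made of whole periods and as equal in length as possible. Let $\Delta'$ be the sum obtained by restarting the recursion from zero in each piece. The recursion is increasing in its state and $\delta_l$ is decreasing, so $\Delta'\ge\Delta_n$. By (7), both means lie in $[K,K+Ck\sqrt d]$. Hence $\mathbb E|\Delta'-\Delta_n|=o(K)$.

Let $D=\sum_l\delta'_l$ be the contribution of one restarted piece. Monotonicity gives $\mathbb E[\sum_{j\ge l}\delta'_j\mid\mathcal F_{l-1}]\le\mathbb ED$, so $\mathbb ED^2\le2(\mathbb ED)^2$. The pieces are independent, and thus $\limsup\operatorname{Var}(\Delta'/K)\le C/k$. Since $k$ is arbitrary, the claim follows.

Finally, replace $\tau$ by $\tau/K$. By (8), $Z_le^{|\tau|\Delta_l/K}$ is a martingale of mean one. Stop it at the last $l\le n$ with $\Delta_l\le2K$. This is a stopping time by predictability, and it equals $n$ with probability tending to one. The stopped martingale is bounded by $e^{2|\tau|}$. It follows that $\mathbb Ee^{\mathrm i\tau X/K}=\mathbb EZ_n\to e^{-|\tau|}$. ∎

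### A.4 Factorization and higher lags

We work in the setting of Theorem 3.2. Give $\mathcal R=\mathbb R[\zeta]/(\zeta^T)$ the submultiplicative norm $|\cdot|_1$ that sums the absolute values of the coefficients. For $f(0)\ne0$, write

$$f^\natural(\zeta)=f(\zeta/K)/f(0)\in\mathcal R.$$

On elements with constant term one, inversion and the logarithm are polynomial maps.

**Lemma A.4.** *Let $I^-,H,I^+$ be consecutive intervals of layers with $|H|\ge d\log^2N$. The outer intervals may be empty. For nonzero deterministic vectors $x,x',y,y'$, set*

$$Q=\frac{(x^\top M_{I^+}M_HM_{I^-}y)\,(x'^\top M_Hy')}{(x^\top M_{I^+}M_Hy')\,(x'^\top M_HM_{I^-}y)}.$$

*For $N\ge C$, we have $|\log Q^\natural|_1\le N^{-2}$ with probability at least $1-N^{-2}$.*

*Proof.* Let $F$ be the denominator, and let $D$ be the numerator minus $F$. Cut $H$ into $T$ segments, each of length at least $cd\log^2N$. For a set $S$ of segments, obtain $D^S$ from $D$ by setting $z=0$ in those segments.

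Give each segment its own variable. The alternating sum $\sum_S(-1)^{|S|}D^S$ vanishes whenever one of these variables is zero, so it is divisible by their product. Consequently,

$$D\equiv\sum_{S\ne\varnothing}(-1)^{|S|+1}D^S\pmod{z^T}.\tag{9}$$

Fix $S\ne\varnothing$ and one segment in $S$. Let $r$ be its length and $A$ its constant product. Then

$$D^S=\det\big([u,u']^\top A[v,v']\big),\qquad F(0)=(u_0^\top Av'_0)(u_0'^\top Av_0).$$

Here $u,u',v,v'$ are vector polynomials independent of $A$, and subscripts denote coefficients. Each is constant or is a transfer function of the form in Lemma A.1.

Since $K\ge\sqrt d$, Lemma A.1(b) and Markov's inequality give $\|u_j\|\le N^CK^j\|u_0\|$ for all $j<T$, outside an event of probability $N^{-3}$. The same holds for $u',v,v'$. Applying the lemma to the two factors of $F$ likewise gives $|(F^\natural)^{-1}|_1\le N^C$.

Condition on $u,u',v,v'$. A coefficient of $D^S$ of degree below $T$ is a sum of boundedly many determinants $\det([u_j,u'_k]^\top A[v_l,v'_m])$. After division by its four vector norms, each has absolute value stochastically dominated by the minor in (5). Each factor of $F(0)$, divided by its two vector norms, has the law of $A_{11}$.

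We have $\mathbb E\log\chi_d-\mathbb E\log\chi_{d-1}\ge1/(2d)$. The mean logarithm of the minor is therefore at most $2\mathbb E\log|A_{11}|-r/(2d)+C$. The centered logarithms of both variables in (5) have cumulant generating functions at most $Cs^2r/d$ for $|s|\le1/2$. By Chernoff's bound, outside an event of probability $Ce^{-cr/d}$, every normalized determinant is at most $e^{-cr/d}$ times the normalized $|F(0)|$.

Combining these estimates with (9) gives

$$|Q(\zeta/K)-1|_1\le N^Ce^{-c\log^2N}$$

with probability at least $1-CN^{-3}$. This implies the lemma. ∎

**Proof of Theorem 3.2 (the limiting profile).**

*Step 1: cutting the network.* Fix nonzero vectors $x,y$, which may vary with $n$. Set

$$h=\lceil d\log^2N\rceil,\qquad m=(a+b)\lceil d\log^3N\rceil,\qquad k=\lfloor n/m\rfloor.$$

Let $t_j=jm$ for $j<k$, and let $t_k=n$. Define $f_{(s,t]}=e_1^\top M_{(s,t]}e_1$, replacing the left vector by $x$ if $t=n$ and the right vector by $y$ if $s=0$. Put $g(s,t)=\log f_{(s,t]}^\natural$.

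For $s\le s'<t'\le t$ with $t'-s'\ge h$, Lemma A.4 bounds

$$g(s,t)+g(s',t')-g(s',t)-g(s,t').$$

Apply it to $(0,t_j,t_j+h,t_{j+1})$ and $(0,t_j-h,t_j,t_j+h)$ for $1\le j<k$. There are at most $2N$ applications, and their sum telescopes:

$$g(0,n)=\sum_{j=1}^kg(t_{j-1},t_j)+\sum_{j=1}^{k-1}\big[g(t_j-h,t_j+h)-g(t_j-h,t_j)-g(t_j,t_j+h)\big]+o_{\mathbb P}(1).\tag{10}$$

*Step 2: each piece is nearly linear.* For each interval $I$ on the right of (10), write $f_I^\natural=1+X_I\zeta+r_I$, where $r_I$ contains the terms of degree at least two. Lemma A.1(b) gives

$$\mathbb E\sum_I|r_I|_1^\alpha\le CN^{1-2\alpha}\log^{3T}N\longrightarrow0.$$

Lemmas A.2 and A.3 give $1-\mathbb Ee^{\mathrm i\tau X_I}\le C|\tau||I|/n$. Averaging over $|\tau|\le1/\eta$ yields

$$\mathbb E\min(X_I^2/\eta^2,1)\le C|I|/(n\eta).$$

In particular, $\max_I|X_I|$ is bounded in probability. We may therefore replace every $\log f_I^\natural$ on the right of (10) by $\log(1+X_I\zeta)$, with total error $o_{\mathbb P}(1)$.

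Each of the three families in the second sum consists of disjoint intervals of total length $o(n)$. So does the family formed by the first and last blocks. Within each family, independence and the preceding bounds give $\sum X_I\to0$ and $\sum X_I^2\to0$ in probability. These families are thus negligible, and

$$g(0,n)=\sum_{j=2}^{k-1}\log(1+X_j\zeta)+o_{\mathbb P}(1),\qquad X_j:=X_{(t_{j-1},t_j]}.\tag{11}$$

The $X_j$ are independent, identically distributed and symmetric, and they do not involve $x$ or $y$. Define $\hat\varphi_i$ as the coefficient of $\zeta^i$ in $\prod_{j=2}^{k-1}(1+X_j\zeta)$.

*Step 3: identifying the limit.* Each $X_j$ tends to zero in probability. By Lemma A.3 and the coefficient of $\zeta$ in (11), their sum converges to the standard Cauchy law. That law has Lévy measure $dx/(\pi x^2)$ and no Gaussian part. The necessary conditions for convergence of sums in a null array [19, Chapter 15] give, for every $\eta>0$,

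$$\sum_j\mathbb P(\pm X_j>\eta)\to\frac1{\pi\eta},\qquad\sum_j\mathbb E\big[X_j^2;|X_j|\le\eta\big]\to\frac{2\eta}\pi.$$

The points with $|X_j|>\eta$ therefore converge to the corresponding part of $\mathcal P$. By symmetry and the second limit, the other points contribute negligibly to every power sum as $\eta\downarrow0$. The power sums converge jointly, and Newton's identities give $(\hat\varphi_i)_{i<T}\Rightarrow(\varphi_i)_{i<T}$.

To see that $\varphi_i\ne0$, condition on the points in $[-\eta,\eta]$ and on the number of other points. That number is at least $i$ with probability tending to one as $\eta\downarrow0$. In that case $\varphi_i$ is a polynomial in the outer points, in which the product of the first $i$ has coefficient one. These points have a joint density, so the polynomial is almost surely nonzero.

*Step 4: passing to matrices.* Let $D=G(K^{-i}J_i-\hat\varphi_iJ_0)$. Exponentiating (11), with left vector $G^\top x$, shows that $x^\top Dy/x^\top GJ_0y\to0$ in probability. The estimates are uniform in the vectors, so we may take $x,y$ to be independent standard Gaussians.

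For any fixed nonzero matrix $B$, the convexity argument of Lemma A.1(a) gives

$$\mathbb E(x^\top By)^2=\|B\|^2,\qquad\mathbb E|x^\top By|^{-\beta}\le C\|B\|^{-\beta}.\tag{12}$$

Apply this conditionally to $D$ and $GJ_0$. It follows that $\|D\|/\|GJ_0\|\to0$ in probability. ∎

### A.5 Linear TCNs

**Proof of Theorem 4.1 (the order at all depths and widths).** By passing to subsequences, it suffices to treat $n/d\to\infty$ and bounded $n/d$. The first case follows from Theorem 3.2 and (3).

In the second case, allow constants to depend on the bound for $n/d$. Lemma A.1(a) gives $\|J_0\|\asymp_{\mathbb P}\sqrt d$ and $\|J_i\|=O_{\mathbb P}(\sqrt d\,n^{i/2})$.

For the lower bound, condition on all the matrices $W_0^{(l)}$. Distinct paths remain orthogonal. Each of the $\binom ni$ paths that use only taps $0$ and $1$ has conditional mean square

$$V=d^{-i}\prod_{k=0}^i\|A_k\|^2,$$

where the $A_k$ are independent, possibly empty, products of matrices $W_0^{(l)}$. Lemma A.1(a) gives $\mathbb E(V/d)^{-\beta/2}\le C$. By convexity, the average of $V$ over these paths satisfies the same bound. Thus $dn^i/\mathbb E[\|J_i\|^2\mid W_0]$ is bounded in probability.

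The Carbery–Wright inequality [20] states that a nonzero polynomial $q$ of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|q|\le\eta\,\mathbb E|q|)\le Ck\eta^{1/k}$, with $C$ absolute. Apply it conditionally to $q=\|J_i\|^2$, which has degree at most $2i$. This gives the lower bound. ∎

**Proof of Proposition 4.3 (row normalization).** Normalization leaves $J_0$ unchanged. A path whose last nonzero tap is in layer $l$ enters each of the first $l$ layers at a positive lag. It is therefore multiplied by at most $2^{-l}$. There are at most $l^i$ such paths, so Lemma A.1(c) bounds the moment by $C\sum_{l\ge1}l^i2^{-\alpha l}<\infty$. ∎

### A.6 Nonlinear TCNs

**Proof of Theorem 4.2 (the exponent at every input).** Constants may now depend on $d$, $\sigma$, $\gamma$ and the input.

Given the preceding layers, each preactivation is an isotropic Gaussian. With $\theta=\mathbb E\chi_d/\sqrt d<1$, this gives

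$$\mathbb E\|h_{t-k}^{(l)}\|\le\theta\sum_p\mathbb E\|h_{t-k-p}^{(l-1)}\|.$$

The window is finite, so all states and preactivations in layer $l$ have expected norm at most $Cl^T\theta^l$.

The Jacobian of layer $l$ on the whole window is $\gamma\sigma'(0)(I+E_l)\mathcal M_l$. Here $\mathcal M_l$ is the block triangular Toeplitz matrix of $M_l(z)$, and $E_l$ is diagonal. Since $\sigma'$ is Lipschitz, there is $c>0$ such that the events

$$\Omega_s=\{\|E_l\|\le e^{-cl}\text{ for all }l>s\}$$

have probability tending to one. Write $\mathcal J_I$, $\mathcal M_I$ and $A_I$ for the products over $I$ of $(I+E_l)\mathcal M_l$, $\mathcal M_l$ and $W_0^{(l)}$, respectively.

Expand $\mathcal J_{(s,m]}-\mathcal M_{(s,m]}$ according to the positions $s<l_1<\dots<l_r\le m$ of the factors $E_l$. These positions cut $(s,m]$ into intervals $I_0,\dots,I_r$, of which only the last can be empty. On $\Omega_s$, the corresponding term has norm at most $e^{-c\sum l_j}\prod_j\|\mathcal M_{I_j}\|$.

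Rotating the output channels of the first $r$ pieces by independent Haar matrices preserves their joint law and their norms. For a Haar matrix $O$ and fixed nonzero $U,V$, testing on the top singular vectors gives

$$\mathbb E\|UOV\|^{-\alpha}\le C(\|U\|\|V\|)^{-\alpha}.\tag{13}$$

Averaging over the rotations, and then using independence and Lemma A.1(b), yields

$$\mathbb E\bigg(\frac{\prod_j\|\mathcal M_{I_j}\|}{\|A_{(s,m]}\|}\bigg)^\alpha\le C^r\prod_j\mathbb E\bigg(\frac{\|\mathcal M_{I_j}\|}{\|A_{I_j}\|}\bigg)^\alpha\le C^{r+1}m^T\prod_{j=1}^rl_j^T.$$

Summing over all nonempty sets of positions, we obtain

$$\mathbb E\bigg[\mathbf 1_{\Omega_s}\bigg(\frac{\|\mathcal J_{(s,m]}-\mathcal M_{(s,m]}\|}{\|A_{(s,m]}\|}\bigg)^\alpha\bigg]\le Cm^T\Big[\prod_{l>s}(1+Cl^Te^{-c\alpha l})-1\Big]\le Cm^Te^{-c's}.\tag{14}$$

For a diagonal block, the same expansion involves only the $A_{I_j}$. Its error therefore satisfies (14) without the factor $m^T$.

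Set $h=\lceil\log^2n\rceil$, $\mathcal G=\mathcal J_{(0,h]}$, $A=A_{(0,h]}$ and $A'=A_{(h,n]}$. Choose a large fixed $s$. With probability arbitrarily close to one, each diagonal block of $\mathcal J_{(s,h]}$ has norm within a factor two of $\|A_{(s,h]}\|$, and $\|\mathcal J_{(s,h]}\|\le h^C\|A_{(s,h]}\|$.

Each preactivation is conditionally either zero or nondegenerate Gaussian, so $\sigma'$ is almost surely nonzero there. Thus $A_{(0,s]}$ and the diagonal blocks of $\mathcal J_{(0,s]}$ are almost surely invertible. They do not depend on $n$. Hence

$$\|\mathcal G_{ii}\|\asymp_{\mathbb P}\|A\|,\qquad\|\mathcal G\|=O_{\mathbb P}(h^C\|A\|).$$

Apply (14) and Theorem 3.2 on $(h,n]$, with $K=\kappa_d(n-h)$. They give

$$[\mathcal J_{(h,n]}]_{0k}=K^k\big(\hat\varphi_kA'+o_{\mathbb P}(\|A'\|)\big).$$

Since $h^C/K\to0$, it follows that

$$(\gamma\sigma'(0))^{-n}J_i=\sum_{k\le i}[\mathcal J_{(h,n]}]_{0k}\,\mathcal G_{ki}=K^i\big(\hat\varphi_iA'\mathcal G_{ii}+o_{\mathbb P}(\|A'\|\|A\|)\big).$$

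The matrix $A'$ is rotation invariant and independent of $\mathcal G$. By (13), $\|A'\mathcal G_{ii}\|\asymp_{\mathbb P}\|A'\|\|A\|$. Also $|\hat\varphi_i|\asymp_{\mathbb P}1$. Dividing the estimates for $i$ and $j$ proves the theorem. ∎

### A.7 MPTCNs

**Proof of Theorem 5.1 (comparison of the orderings).** Write $a=L_{\mathsf T}$ and $b=L_{\mathsf S}$.

*Limit laws.* In the TTS model, $\nabla_i^uh_t^v=GJ_i$, where $G$ is a polynomial in the spatial weights. Setting all $\Theta_{\mathsf U}=0$ and $\Theta_{\mathsf M}=I$ gives $G=(\widetilde A^{B_{\mathsf S}})_{uv}I$. By primitivity, $G$ is therefore almost surely nonzero for large $L$. Condition on $G$ and apply Theorem 3.2.

For the T&S model, take the spectral decomposition $\widetilde A=\sum_\lambda\lambda\Pi_\lambda$. On the eigenspace of $\lambda$, a spatial layer acts as $\Theta_{\mathsf U}+\lambda\Theta_{\mathsf M}$. Thus

$$\nabla_i^uh_t^v=\sum_\lambda(\Pi_\lambda)_{uv}(1+\lambda^2)^{B_{\mathsf S}/2}J_i^\lambda,$$

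where each family $(J_i^\lambda)_i$ has the law associated with $(1^a0^b)^L$.

By (5) and (12), $\log\|J_0^\lambda\|$ is within $O_{\mathbb P}(\sqrt N)$ of a deterministic number that does not depend on $\lambda$. By Theorem 3.2, $\|J_i^\lambda\|=O_{\mathbb P}(K^i\|J_0^\lambda\|)$. The Perron eigenvalue has strictly largest modulus, and its projector has positive entries. Every other term is smaller than the Perron term by a factor $e^{-cB_{\mathsf S}+O_{\mathbb P}(\sqrt N)}\to0$, where $c$ depends on the graph. Theorem 3.2 for the Perron term gives the limit.

*Strict inequality.* Let $\eta$ be a product of $b$ independent copies of $\xi$, and set

$$g(x,y)=\mathbb E\sqrt{\eta^2x+y}-\sqrt{x+y}.$$

This function is continuous on $(0,\infty)^2$, and it is positive by strict convexity in $\eta$. Suppose that $\omega$ ends with $1$ and $\omega'$ begins with $1$. By (6),

$$\rho(\omega0^b\omega')-\rho(\omega\omega')=\mathbb E\big[w\,g\big(Y(\omega),Y(\omega')/w^2\big)\big].\tag{15}$$

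Consider the probability measure $w\,d\mathbb P$. Under it, $Y(\omega)$ keeps its law, which lies stochastically between those of $\xi^2$ and $Y_\infty$. The variables $\xi'_l$ belonging to $\omega'$ remain independent, and their logarithms now have mean $\mathbb E[\xi\log\xi]>0$. Extending them to an infinite independent sequence gives

$$1\le Y(\omega')/w^2\le\sum_{k\ge0}(\xi'_1\cdots\xi'_k)^{-2}<\infty.$$

With probability at least $1/2$, the arguments of $g$ thus lie in a compact subset of $(0,\infty)^2$ that does not depend on the words. So (15) is at least some $c(d,b)>0$.

The word $(1^a0^b)^L$ arises from $1^{aL}$ by $L-1$ such insertions, followed by trailing zeros that do not change $\rho$. Hence $\kappa_d(a,b)\ge\kappa_d+c(d,b)/a$.

*Large width.* Let $d\ge3$, $q=a+b$ and $n=qL$. Put

$$w_l=\xi_l\cdots\xi_n,\qquad S_r=\Big(\sum_{l\equiv r\ (\mathrm{mod}\ q)}w_l^2\Big)^{1/2},\quad1\le r\le q.$$

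For $r<q$, the triangle inequality gives

$$|S_r-S_{r+1}|\le\Big(\sum_{l<n}(\xi_l-1)^2w_{l+1}^2\Big)^{1/2}.$$

For nonnegative adapted variables $V_l$, Burkholder's concave inequality [21, §20] states that

$$\mathbb E\Big(\sum V_l\Big)^{1/2}\le2\,\mathbb E\Big(\sum\mathbb E[V_l\mid\mathcal F_{l-1}]\Big)^{1/2}.$$

Apply it in decreasing order of $l$. Since $\operatorname{Var}\xi=1/(d-2)$, we get $\mathbb E|S_r-S_{r+1}|\le2(d-2)^{-1/2}\rho(1^n)$.

Now $\rho((1^a0^b)^L)$ and $\rho(1^n)$ are the expected Euclidean norms of $(S_1,\dots,S_a)$ and $(S_1,\dots,S_q)$. Up to errors $O(d^{-1/2})\rho(1^n)$, they equal $\sqrt a\,\mathbb ES_1$ and $\sqrt q\,\mathbb ES_1$. Consequently,

$$\rho\big((1^a0^b)^L\big)=\big(\sqrt{a/q}+O(d^{-1/2})\big)\rho(1^{qL}).$$

Dividing by $aL$ and letting $L\to\infty$ gives $\kappa_d(a,b)/\kappa_d=\sqrt{q/a}+O(d^{-1/2})$. ∎
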